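# The Total Error of Approximate Distributed Latent Dirichlet Allocation Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**—Approximate distributed LDA (AD-LDA) parallelizes collapsed Gibbs sampling by letting processors use stale counts. Ihler and Newman gave a version that bounds the error of each sample on-line, and left open the error in its stationary distribution. We show that this total error is not controlled by their bound, or by any efficiently checkable certificate unless NP = PSPACE. For two topics, any fixed symmetric priors and any fixed number $P\ge5$ of processors, it is PSPACE-complete to decide whether the stationary distribution nearly equals the posterior or is nearly disjoint from it. This holds even if only one of the $N$ samples in an iteration uses a stale count, with error at most $N^{-3/2}$, and even if that happens in only an $\exp(-N^c)$ fraction of iterations. The proof shows that one stale count acts as a ratchet, which can drive the sampler through an arbitrary polynomial-space computation.

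**Index Terms**—topic model, parallel processing, Gibbs sampling, error analysis, computational complexity

## 1 Introduction

Latent Dirichlet allocation (LDA) is commonly fitted by collapsed Gibbs sampling [1]. To handle large corpora, Newman et al. [2] proposed AD-LDA, in which processors sample concurrently and reconcile their counts afterwards. Ihler and Newman [3] partitioned the words as well as the documents, so that only the topic totals become stale, and obtained an on-line bound on the error of each sample.

They noted that the quantity one would prefer to measure is the distance between the stationary distributions, and that per-sample errors might compound. They argued that their bound is nevertheless informative, much as a bound on round-off error is. Magnusson et al. [4] later cited the unknown total error as a reason to use exact samplers instead.

General theory does not resolve the question. Perturbation bounds for Markov chains involve mixing or hitting times [5], [6], the number of states [7], or decay of correlations [8]. Guarantees for asynchronous Gibbs sampling assume a Gaussian target [9] or Dobrushin's condition [10], [11]. The LDA sampler, however, can mix exponentially slowly [12]. Slow mixing alone does not imply a large bias, and one might hope that errors as structured as those of AD-LDA cancel, or amount to sampling a slightly different model.

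We show that in the worst case they do neither. From any polynomial-space computation we build a corpus on which AD-LDA draws at most one sample per iteration from a wrong distribution, with on-line bound at most $N^{-3/2}$. If the computation rejects, the total error is at most $1/N$. If it accepts, AD-LDA almost never produces a clustering of the documents that has posterior probability nearly one (Theorem 7). Under standard complexity assumptions, the total error therefore cannot be certified, and no model with a tractable density describes the output (Theorem 8). We also give a complementary bound, showing that such extreme compounding requires exponentially many modes or exponentially slow relaxation within them (Theorem 9).

The closest hardness result is that of Bhatnagar, Bogdanov and Mossel [13], who show that estimating the mixing time of a chain specified by an arbitrary circuit is PSPACE-complete. Our result concerns bias, and the sampler is fixed: we choose only its input. The idea that a weak bias can drive a random walk through a computation is Bennett's [14]. Stahl, Lake and Khemani [15] recently obtained universal dynamics from spins held at two temperatures. Our main task is to prove that a stale count supplies such a bias, with a definite sign, and that this bias determines the stationary distribution.

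## 2 Latent Dirichlet Allocation

A corpus has $N$ tokens, each belonging to a document $d$ and showing a word $w$ from a vocabulary $W$. The state $\mathbf z$ assigns a topic to each token, and $N_{dt}$, $N_{wt}$, $N_t$ are the resulting counts. The priors are symmetric, with fixed rational parameters $\alpha,\beta>0$. Put $\gamma=|W|\beta$ and $(a)_n=a(a+1)\cdots(a+n-1)$. The posterior is

$$\pi(\mathbf z)\propto\prod_t\frac{\prod_d(\alpha)_{N_{dt}}\prod_w(\beta)_{N_{wt}}}{(\gamma)_{N_t}}.\tag{1}$$

A Gibbs step removes one token from the counts and draws its topic with probability proportional to

$$a_tb_t/c_t,\qquad a_t=N_{dt}+\alpha,\quad b_t=N_{wt}+\beta,\quad c_t=N_t+\gamma.\tag{2}$$

Each such step is reversible with respect to $\pi$. Our corpora use two topics, written $+1$ and $-1$.

## 3 Parallel Gibbs Sampling for LDA

We study Algorithms 3 and 4 of [3], which generate the same chain. Documents and words are each divided into classes $0,\dots,P-1$. An iteration has rounds $k=0,\dots,P-1$. In round $k$, processor $j$ resamples, in any fixed order, the tokens with document class $j$ and word class $j+k \bmod P$. It uses a private copy of $\mathbf c$, and the copies are merged after the round.

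The on-line bound for processor $j$ is the Hilbert projective distance

$$d(\mathbf v,\hat{\mathbf v})=\max_{t,t'}\log\frac{v_t\hat v_{t'}}{\hat v_tv_{t'}}.$$

Here $\hat{\mathbf v}$ is the part of $\mathbf c$ that the processor held fixed, and $\mathbf v$ is the value it would have seen by waiting for the earlier processors.

We also allow parallelism to be rare. Each iteration independently runs in parallel with probability $\rho$; otherwise the processors take turns with fresh counts. AD-LDA is the case $\rho=1$. All transition probabilities are positive, so there is a unique stationary distribution $\hat\pi$. The *total error* is $\|\hat\pi-\pi\|_{TV}$.

## 4 Analyzing One Stale Count

In this section we construct a corpus whose documents behave like interacting spins, and determine the effect of one stale count on them.

### 4.1 Encoding a Spin System

Let $K$ be large and put

$$M=K^{10},\qquad R=M^4,\qquad m=2K^{C_0},\qquad Q=m^{1/20},$$

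where $C_0$ is a large integer constant. We assume $\rho\ge e^{-K}$. The notation $\tilde O(\cdot)$ hides a power of $K$ whose exponent does not depend on $C_0$. An $O(\cdot)$ in an exponent may have either sign.

We are given an energy $H(\sigma)=-\sum_{i<j}H_{ij}\sigma_i\sigma_j$ on $\{\pm1\}^K$ with $|H_{ij}|\le M$, and *delays* $s_i\in[0,M]$. Write $\sigma^i$ for $\sigma$ with spin $i$ flipped. Let $\ell_1=\log(1+1/\beta)$ and $\ell_0=\log(1+1/(2\beta))$, and choose nonnegative integers

$$g_{ij}=g_{ji}=\frac{2(H_{ij}+2M)}{\ell_1}+O(1)\quad(i<j),$$

$$g_{ii}=\frac{s_i+M+(\ell_0-\ell_1/2)\sum_{j\ne i}g_{ij}}{\ell_1-\ell_0}+O(1).$$

The corpus has $K$ documents and three kinds of tokens.

- *Cores.* Document $i$ contains $m$ copies of word $i$.
- *Links.* For each $i\le j$ there are $g_{ij}$ further words, each with one token in document $i$ and one in document $j$. There are $O(M^3)$ link tokens.
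- *Probes.* A token $x$ in document 3 shows word 1. A token $y$ in document 2 shows word 3.

Cores and links form the *body*. We pad the vocabulary with unused words to size $|W|=\lceil m^2/(4M\beta)\rceil$, and put $\kappa=2/\gamma$. Thus $\kappa=\tilde O(m^{-2})$ and $N/\gamma=\tilde O(1/m)$.

Fix $P\ge5$. Documents 1 and 2 get class $P-1$, and the others class 0. Words 1 and 2 get class $P-1$, the other core words class $P-2$, and link words class 1. The body is then sampled in rounds $0,1,2,P-2$, with only one active processor in each, so these draws are exact. The two probes are sampled concurrently in the last round.

The *rest state* $\mathbf z^\sigma$ gives topic $\sigma_i$ to every token of document $i$. A token of that document with the other topic *dissents*. Let $k_i$ count the $+$ tokens of core $i$, let $\theta_i=2k_i/m-1$, and define

$$\Psi(\theta)=M\Big(\sum_i\theta_i\Big)^2-\sum_{i\le j}g_{ij}\log\Big(1+\frac{1+\theta_i\theta_j}{2\beta}\Big).$$

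**Theorem 1:** For some $Z=e^{O(M^3)}$,

$$\pi(k_1,\dots,k_K)=m^{O(K)}Z^{-1}e^{-\Psi(\theta)}\prod_i\binom m{k_i}^{-1}.\tag{3}$$

Moreover $\Psi(\sigma)=H(\sigma)+\text{const}+O(K^2)$, and

$$\Psi\big(\tfrac{\sigma+\sigma^i}2\big)=\tfrac12\Psi(\sigma)+\tfrac12\Psi(\sigma^i)+s_i+O(1).$$

*Proof:* The probes change (1) by a factor $m^{O(1)}$. The logarithm of its denominator is

$$\text{const}+\frac{(N_+-N_-)^2}{4\gamma}+O(N^3/\gamma^2)=\text{const}+M\Big(\sum_i\theta_i\Big)^2+o(1).$$

A core with count $k$ contributes

$$\binom mk(\alpha)_k(\alpha)_{m-k}(\beta)_k(\beta)_{m-k}=m^{O(1)}\,m!^2\Big/\binom mk.$$

By the Beta integral, summing over the links gives a constant times

$$\mathbb E\prod_{i\le j}\Big(1+\frac{1+\vartheta_i\vartheta_j}{2\beta}\Big)^{g_{ij}},$$

where the $(1+\vartheta_i)/2$ are independent $\mathrm{Beta}(k_i+\alpha,m-k_i+\alpha)$ variables. The logarithm of this product has size and Lipschitz constant $O(M^3)$. Also $\max_i|\vartheta_i-\theta_i|\le m^{-1/3}$ except with probability $e^{-\Omega(m^{1/3})}$. We may therefore replace $\vartheta$ by $\theta$, which proves (3). The two identities follow by substituting the values of $g_{ij}$. □

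Call a quantity *negligible* if it is at most $2^{-m}e^{-\Omega(R)}$. The *face* between $\sigma$ and $\sigma^i$ is the set where $\theta_i=0$ and $\sigma_j\theta_j\ge0$ for all $j\ne i$. Put

$$\Gamma(\sigma,i)=Z^{-1}2^{-m}e^{-\Psi((\sigma+\sigma^i)/2)}=2^{-m}e^{O(M^3)}.$$

One token changes $\Psi$ by $o(1)$, whereas $\binom mk\ge2^{\min(k,m-k)}$. So (3) has the following consequences.

- The face has probability $m^{O(K)}\Gamma$, and so does its part where the other cores are unanimous.
- Its part where another core has more than $R$ dissenters is negligible.
- $\pi(\mathbf z^\sigma)=m^{O(K)}Z^{-1}e^{-\Psi(\sigma)}$. Indeed, given unanimous cores, each link dissents with probability $\tilde O(1/m)$, and both probes agree with their documents with probability $\Omega(1)$.

### 4.2 The Parallel Round

Write $x,y\in\{0,1\}$ for the indicators that the probes have topic $+$. Given the body, let $\pi_*$ be their posterior law and $p,q$ their means. Let $\pi_0$ be the product of the two marginals, and put

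$$\chi=(x-p)(y-q).$$

Let $U_\rho$ be the transition kernel of the last round. Primes denote values after the round.

**Theorem 2:** There is a stochastic kernel $U$ preserving $\pi_*$ such that, entrywise,

$$U_\rho=U\cdot\big(1+\rho\kappa\chi'+\rho\kappa\,\tilde O(1/m)\big).\tag{4}$$

Every row of $U$, and of its time reversal, equals $\pi_0\cdot(1+O(\kappa))$.

*Proof:* The probes interact only through $\mathbf c$. Their log odds ratio is therefore $-\sum_t\log(1+1/c_t)$, with $\mathbf c$ computed from the body. Hence $\pi_*=\pi_0(1-\kappa_*\chi)$ with $\kappa_*=\kappa(1+\tilde O(1/m))$.

In a parallel round each probe sees the old value of the other, so

$$U_1=\pi_0(x',y')\,[1-\kappa_*(x'-p)(y-q)]\,[1-\kappa_*(x-p)(y'-q)].$$

Averaging gives $\pi_*U_1=\pi_0(1+O(\kappa^2))$. The sequential kernel preserves $\pi_*$, so

$$\pi_*U_\rho-\pi_*=\rho\,\pi_0\big(\kappa_*\chi+O(\kappa^2)\big).$$

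Define $U$ by subtracting this vector from every row of $U_\rho$. Since those rows equal $\pi_0(1+O(\kappa))$, all the claims follow. □

The *reference chain* uses $U$ in the last round. Each of its steps preserves $\pi$.

### 4.3 Returning to Rest

Call a core *balanced* if the partial sums of its topics, in scan order, have range at most $C_1\sqrt m$. Here $C_1$ is a large constant. Visits to rest states are counted only at the ends of iterations.

**Theorem 3:** The following hold for the actual chain, the reference chain and its reversal, started at any step.

(a) From any state, a rest state is reached within $R$ iterations with probability at least $1/2$.

(b) Let $R\le r\le m/100$. If a core has at most $r$ tokens of some topic, then it has at most $2r$ throughout the next $R^3$ iterations, except with probability $e^{-\Omega(R)}$.

(c) If one core is balanced and the others are unanimous, then each of the two corresponding rest states is the next one visited with probability $\Omega(1)$.

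*Proof:* For (b), while the count is at most $2r$, each draw in the core selects that topic with probability at most $5(r/m)^2$. By a Chernoff bound, fewer than $r/2$ of the next $m$ draws do so, except with probability $e^{-r/2}$. Repeating this proves (b), and shows that the count falls to $R$ in $O(\log m)$ iterations. Once every core has done so, an iteration leaves no dissenter in the body with probability $1-\tilde O(1/m)$. The probes then agree with their documents with probability $\Omega(1)$.

For (a) it now suffices to show that any core reaches $|\theta|\ge0.99$ within $O(\log m)$ iterations with probability $\Omega(1)$. For (c) we need this for each sign, from a balanced start.

Let $S_n$ be the partial sums of the successive topics drawn in the core, extended to $-m\le n\le0$ using its current topics. After $n$ draws its mean is $\theta_n=(S_n-S_{n-m})/m$. By (2), the next draw has conditional mean $f(\theta_n)+O(R/m)$, where $f(\theta)=2\theta/(1+\theta^2)$. Define the noise

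$$Y_n=S_n-S_0-\sum_{0\le j<n}f(\theta_j)\quad(n\ge0),\qquad Y_n=0\quad(n<0).$$

By Azuma's inequality, $Y$ oscillates by more than $\nu\ge\sqrt m$ over $6m$ draws with probability $O(e^{-\Omega(\nu^2/m)})$.

*Growth.* Suppose $\theta_n\ge b$ on $[l,l+m]$, where $0<b\le0.99$, and $Y$ never falls by more than $bm/200$ within $[l,l+2m]$. Since $f$ is increasing and $f(b)\ge1.01b$, induction gives $\theta_n\ge1.005b$ on $[l+m,l+2m]$.

*Contraction or escape.* Suppose $S$ lies in an interval of length $r\ge C_1\sqrt m$ on $[-m,0]$. Fix a small constant $\delta$, chosen before $C_1$. Except with probability $O(e^{-\Omega(\delta^2r^2/m)})$, the oscillation of $Y$ on $[jm,(j+6)m]$ is at most $1.005^j\delta r$ for every $j\ge0$. Then $F=S-Y$ satisfies, for $0\le n<6m$,

$$F_{n+1}-F_n=\frac{\lambda_n}m\big(F_n-F_{n-m}+O(\delta r)\big),\qquad1\le\lambda_n\le2.\tag{5}$$

Put $r'=r/1000$. Suppose first that $F$ stays within $r'$ of the initial interval until time $2m$. Solve (5) backwards from $2m$. Each $F_n$ with $0\le n\le m$ is then within $O(\delta r)$ of a convex combination of $F_{-m},\dots,F_{2m}$, in which each of $F_0,\dots,F_{m-1}$ has weight at least $e^{-4}/m$. So the range of $S$ on $[0,m]$ is at most

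$$(1-e^{-4})(r+2r')+O(\delta r)\le0.99r.$$

Otherwise $F$ leaves, say upwards. From the first $n\ge0$ at which it reaches the top of the interval, (5) and Gronwall's inequality keep it within $O(\delta r)$ of its running maximum until time $6m$. It gains at least $r'/5$ on some subsequent interval of length at most $m/2$, ending at a time $l\le2m$. Therefore $m\theta_n\ge r'/6$ on $[l,l+m/2]$. So $F$ gains at least $r'/12$ there, and the same reasoning gives $m\theta_n\ge r'/13$ on all of $[l,l+m]$. Repeated growth steps now carry $\theta$ to $0.99$.

Apply this dichotomy at times $0,m,2m,\dots$ with $r=m,\,0.99m,\dots$. For large $C_1$ the failure probabilities sum to less than $1/2$. So with probability at least $1/2$, the core escapes or becomes balanced within $O(\log m)$ iterations.

*A balanced core.* By Gronwall's inequality, $\max_{n\le2m}|\theta_n|\to0$ in probability. The martingale invariance principle therefore applies to $Y$. For any constant $C_2$, with probability $\Omega(1)$ we have $|Y_n-C_2n/\sqrt m|\le\sqrt m$ for all $n\le2m$.

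On this event, induction shows that $S_n-Y_n+C_2n/\sqrt m$ has increments at least $(C_2-2C_1-4)/\sqrt m$. For large $C_2$ this gives $\theta_n\ge C_2/(3\sqrt m)$ on $[m,2m]$, and all subsequent growth steps succeed with probability at least $1/2$. The other sign is symmetric. □

### 4.4 Transition Rates

As is usual in the study of metastability [16], we observe the chain only at rest states. Let $G(\sigma,\sigma')$ be the probability that the actual chain, started at $\mathbf z^\sigma$, next rests at $\mathbf z^{\sigma'}$. Put

$$\omega(\sigma)=\pi(\mathbf z^\sigma)\big(1+\rho\kappa\chi(\mathbf z^\sigma)\big),\qquad A(\sigma,i)=\log\frac{\omega(\sigma)G(\sigma,\sigma^i)}{\omega(\sigma^i)G(\sigma^i,\sigma)}.$$

Thus $\omega\propto e^{-H+O(K^2)}$, and the *bias* $A$ measures the failure of detailed balance.

Let $(\mathbf z_t)_{t\in\mathbb Z}$ be the stationary reference chain, indexed by iteration, and let $\chi_t=\chi(\mathbf z_t)$. Its path splits into *excursions* between successive rests. The *flux* of a set of excursions is their expected number per iteration. Let $\Phi$ be the flux from $\mathbf z^\sigma$ to $\mathbf z^{\sigma^i}$.

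Let $I$ be the event that the last rest at a time $\le-1$ is $\mathbf z^\sigma$ and the first at a time $\ge1$ is $\mathbf z^{\sigma^i}$. Define $I'$ with the two states exchanged. Neither event involves $\mathbf z_0$.

**Theorem 4:** Under $G$, changing two or more spins has negligible probability, and

$$G(\sigma,\sigma^i)=2^{-m}\exp\Big(-s_i-\tfrac12\big(H(\sigma^i)-H(\sigma)\big)+O(K^2)\Big).\tag{6}$$

Moreover $\Pr(I)$ and $\Pr(I')$ are $\tilde O(\Phi)$, and

$$A(\sigma,i)=\rho\kappa\Big(\frac{\mathbb E[\chi_0;I]-\mathbb E[\chi_0;I']}\Phi+\tilde O(1/m)\Big).\tag{7}$$

*Proof:* Call an excursion a *switch* if it meets a face at some step. Every excursion between distinct rest states is a switch. Call a switch *regular* if it has these three properties:

- It lasts at most $R^3$ iterations.
- All cores but one have at most $2R$ dissenters throughout.
- It has no *relapse*, meaning that no core's count of a topic goes from above $2Q$ to below $Q$ and back above $2Q$.

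At each of the at most $N$ steps of an iteration the state has law $\pi$. Condition on its lying in a face, and apply Theorem 3(a,b) forwards and backwards in time. A relapse whose low point follows this step violates (b) for the forward chain, and one whose low point precedes it violates (b) for the reversed chain. With the consequences of (3), this shows that irregular switches have negligible flux.

Lengths have geometric tails on the scale $R$, so this remains true when an excursion of length $n$ is weighted by $Nne^{O(\kappa n)}$. Pairs of consecutive switches also have negligible flux, by Theorem 3(a,b).

It follows that $\Phi\le m^{O(K)}\Gamma$. Also, up to a negligible event, $I$ says that time 0 lies in an excursion from $\mathbf z^\sigma$ to $\mathbf z^{\sigma^i}$, endpoints included. So $\Pr(I)\le(R^3+1)\Phi$ plus a negligible term.

For a lower bound, condition on $\mathbf z_0$ lying in the face with the other cores unanimous. Core $i$ is then uniformly arranged, so it is balanced with probability at least $1/2$. Past and future are independent given $\mathbf z_0$, so Theorem 3(c) gives $\Pr(I)\ge m^{O(K)}\Gamma$. Hence $\Phi=m^{O(K)}\Gamma$.

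Next count the steps taking $k_i$ from $m/2$ to $m/2+1$ while the other cores have majorities $\sigma_j$, minus the reverse steps. The mean count is zero, since each Gibbs step is reversible. A regular switch contributes $\pm1$ if it goes between our two rest states, according to its direction, and $0$ otherwise. So the reverse flux equals $\Phi$ up to a negligible term.

Finally, by (4), passing from the reference chain and $\pi$ to the actual chain and $\omega$ multiplies the weight of a regular switch by

$$1+\rho\kappa\Big(\sum_t\chi_t+\tilde O(1/m)\Big),$$

where the sum includes both endpoints. Negligible terms are smaller than $\rho\kappa\Phi/m$. Therefore

$$\omega(\sigma)G(\sigma,\sigma^i)=\Phi+\rho\kappa\big(\mathbb E[\chi_0;I]+\tilde O(\Phi/m)\big).$$

This and its counterpart for $I'$ give (7), and Theorem 1 gives (6). An excursion that changes two spins is irregular, which proves the first claim. □

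### 4.5 The Sign of the Bias

Suppose documents 1 and 2 have topic $+$ and document 3 has topic $-$. Core 3 starts to switch most readily when both probes are $+$. Under the posterior the probes repel each other slightly through $\mathbf c$. The parallel round removes this repulsion, and so speeds up the switch. It has almost no effect on the reverse switch, which starts with both probes pinned at $+$. We now prove this.

**Theorem 5:** Let $\eta=\rho\kappa R^{-6}$. Then $|A(\sigma,i)|\le1$ always, and

$$|A(\sigma,i)|\le\eta/R\quad\text{if }i\ne3,\qquad A(\sigma,3)\ge\eta\quad\text{if }\sigma_1=\sigma_2=-\sigma_3.$$

*Proof:* The first bound is immediate from (7). Call a state *quiet* if no body token outside document $i$ dissents from $\sigma$.

*Step 1: the other documents are quiet.* We claim that

$$\Pr(I,\ \mathbf z_0\text{ or }\mathbf z_1\text{ is not quiet})=\tilde O(\Phi/m),\tag{8}$$

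and likewise for $I'$. Outside a negligible event, each core $j\ne i$ has at most $2R$ dissenters between times $-1$ and $1$.

Fix a body token in document $j\ne i$. Compare a path on which it dissents in $\mathbf z_0$ with the path obtained by changing that one value. This does not affect $I$. The token's own draw contributes a probability ratio of $\tilde O(m^{-2})$ for a core token and $\tilde O(m^{-1})$ for a link.

Its value is read once by every other token. The total effect through $\mathbf c$ is a factor $e^{O(N/\gamma)}$, and the effect on the probes and on a link partner is $O(1)$. Among the remaining draws in document $j$, its dissent makes only the dissenting draws more likely. The $n$th dissenting core draw already sees at least $n-1$ other dissenters, so its ratio is at most

$$\Big(1+\frac1{n-1+\alpha}\Big)\Big(1+\frac1{n-1+\beta}\Big)\big(1+O(1/m)\big).$$

These ratios telescope to $\tilde O(1)$, as do those of the dissenting link draws. Summing over tokens proves the bound for $\mathbf z_0$.

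If $I$ holds and $\mathbf z_1$ is not quiet then, outside a negligible event, either $I$ shifted by one iteration holds or $\mathbf z_0=\mathbf z^{\sigma^i}$. The first case has just been bounded. The second has probability $\tilde O(\Phi/m)$ by the Markov property. This proves (8).

*Step 2: the law of the probes.* Condition on the entire path except the probes of $\mathbf z_0$, and assume that $\mathbf z_0$ and $\mathbf z_1$ are quiet. The body draws outside document $i$ in the next iteration have joint probability $1-\tilde O(1/m)$ for all $x,y$. By Theorem 2, the conditional law of $(x,y)$ is therefore proportional to

$$\pi_0(x,y)\,B_{xy}\,\big(1+\tilde O(1/m)\big).$$

Here $B_{xy}$ is the probability of the body draws of document $i$ in that iteration, with the probes omitted from $\mathbf c$.

If $i\ne3$, then $B_{xy}$ depends on at most one probe. The conditional mean of $\chi_0$ is then $\tilde O(1/m)$, and (7) and (8) give $|A|\le\eta/R$.

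Now let $i=3$. By symmetry take $\sigma_1=\sigma_2=+1$ and $\sigma_3=-1$. In (2), $x$ enters only $a_t$ and $y$ enters only $b_t$. The normalizer of a core draw, multiplied by $\gamma$, is of order $m^2$. Its first differences in $x,y$ are $O(m)$, and its mixed difference is $O(1)$. Link draws do not involve $y$. Hence

$$B_{xy}\propto\Lambda_1^x\Lambda_2^y\big(1+\tilde O(1/m)\big),\qquad\Lambda_1=B_{10}/B_{00},\quad\Lambda_2=B_{01}/B_{00}.$$

The conditional mean of $\chi_0$ is thus

$$(\tilde p-p)(\tilde q-q)+\tilde O(1/m),\tag{9}$$

where $\tilde p,\tilde q$ are obtained by multiplying the odds of $p,q$ by $\Lambda_1,\Lambda_2$. Also

$$\Lambda_1=\Theta(1)\,\Pi_+/\Pi_-,\qquad\Pi_\pm=\prod_{\text{draws of }\pm}(1+1/a_\pm),$$

where $a_\pm$ is evaluated at the time of the draw and omits the probe. The same formula holds for $\Lambda_2$ using $b_\pm$ and core draws only. The estimates below apply to both.

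Let $k,k'$ be the $+$ counts of core 3 at times 0 and 1. Telescoping gives $\Pi_-=\tilde O(m-k'+1)$. If $m-k>2Q$ and the iteration contains no relapse, then

$$\Pi_-=\tilde O(Q+k/Q).\tag{10}$$

This is immediate if $m-k'\le2Q$. Otherwise the $-$ count stays at least $Q$, so $\Pi_-=\tilde O((m-k')/Q)$, which suffices if $m-k'\le2k+2$. In the remaining case $a_-\ge m-k-k'-1\ge(m-k')/2$ throughout, so $\Pi_-=\tilde O(1)$.

*Step 3: $k\ge Q^2$, on $I$ or $I'$.* Relapses in this iteration are negligible, and

$$\frac{1-p}p=\tilde O\Big(\frac{m-k+1}{km}\Big).$$

Use $\Pi_-=\tilde O(m)$ if $m-k\le2Q$, and (10) otherwise. In both cases $1-p$ and $1-\tilde p$ are $\tilde O(1/Q)$, and so is (9).

*Step 4: $k<Q^2$, on $I'$.* Consider the event that the last rest before time 0 was $\mathbf z^{\sigma^3}$, that $\mathbf z_0$ is quiet, and that $k<Q^2$. It is determined before the probes of $\mathbf z_0$ are drawn, so $\chi_0$ has conditional mean $O(\kappa)$ on it. Whatever the probes are, $I'$ then holds with probability $1-e^{-\Omega(R)}$, by Theorem 3(a,b). With Step 3 and (8),

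$$\mathbb E[\chi_0;I']=\tilde O(\Phi/Q).$$

*Step 5: $k<Q^2$, on $I$.* If $k'>Q^4$, then $\Pi_+=\Omega(Q^2)$ by telescoping, while $\Pi_-=\tilde O(Q)$ by (10). So $\Lambda_1,\Lambda_2\ge2$.

If $k'\le Q^4$, the draws of $-$ have joint probability $1-\tilde O(Q^8/m)$ for all $x,y$. The draws of $+$ only become more likely when a probe is $+$. So $\Lambda_1,\Lambda_2\ge1-1/Q$. In both cases (9) is at least $-O(1/Q)$.

If $k=0<k'\le Q^4$, the first core draw of $+$ contributes a ratio of at least $1+1/R$. Thus $\Lambda_1,\Lambda_2\ge1+1/(2R)$ whenever $k=0<k'$. In that case we also have $p(1-p),\,q(1-q)\ge1/R$, so (9) is at least $R^{-5}$. Every excursion from $\mathbf z^\sigma$ to $\mathbf z^{\sigma^3}$ contains such an iteration. With Step 3 and (8),

$$\mathbb E[\chi_0;I]\ge\Phi\big(R^{-5}-\tilde O(1/Q)\big).$$

For $C_0$ large enough, (7) now gives $A(\sigma,3)\ge\eta$. □

## 5 Accumulating the Error

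By Theorem 5, spin 3 is pushed to follow spins 1 and 2, and they feel almost no reaction. We make these three spins part of the clock of a computer, so that the push always advances the computation.

### 5.1 A Clocked Machine

Fix a language $\mathcal L$ in PSPACE and an input $u$. Choose $B\ge|u|^2$, polynomial in $|u|$, so that a polynomial-space machine for $\mathcal L$ halts on $u$ in fewer than $2^B-1$ steps.

Consider a program that maintains a machine configuration, a counter modulo $2^B$ and an answer bit. One pass increments the counter and performs a machine step, leaving halted configurations fixed. When the counter wraps to zero, the pass records in the answer bit whether the configuration accepts, and restores the initial configuration for $u$. From any starting values, the answer is correct after two wraps.

Write the pass as $L\ge4$ instructions $X_i\leftarrow\mathrm{NAND}(X_j,X_k)$ with $i\notin\{j,k\}$, where scratch registers are written before they are read. The resulting map on register contents has exactly one cycle.

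The *visible bits* $v$ consist of the registers, a copy of each register, a *reset* bit, and $L$ clock bits. The clock has the $2L$ cyclically ordered positions

$$0^L,\ 10^{L-1},\ \dots,\ 1^L,\ 01^{L-1},\ \dots,\ 0^{L-1}1,$$

numbered from 0 modulo $2L$. Call $v$ *legal* if the reset bit is 0, the clock shows a position, and the following hold.

- At position $2j$, each register equals its copy, and the equation of instruction $j$ is satisfied.
- At position $2j-1$, each register equals its copy, except that the target of instruction $j$ and its copy may also be $01$.

Each legal $v$ has a legal successor $v^+$. At an even position, advance the clock. At an odd position, move the target pair one step along $00,01,11$ towards the correct value, or advance the clock if the pair is already correct.

Two legal states differ in one bit exactly when one is the successor of the other. So the legal states form a single cycle with trees feeding into it. Any $4L$ consecutive forward steps include a flip of the third clock bit. Every such flip makes that bit agree with the first two, which are equal.

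Let $v_*$ be the state at position 0 obtained by one pass from counter 0, the initial configuration and answer 0. If $u\notin\mathcal L$, then $v_*$ is on the cycle. If $u\in\mathcal L$, it is at least $2^B$ steps from the cycle.

### 5.2 The Energy of the Machine

Apart from the reset bit, legality is a conjunction of polynomially many constraints on $O(1)$ bits each. Indeed, a clock string is valid exactly when it has no subsequence 010 or 101, and each valid position is recognized by two bits. Let $J=K^6$ and

$$E(v)=J\cdot\mathrm{reset}+2J(1-\mathrm{reset})\cdot\#\{\text{violated constraints}\}-K^5\,\mathbf 1[v=v_*].$$

Expanding each local term gives

$$E(v)=\text{const}-\sum_aJ_a\mathbf 1[v\text{ matches pattern }a],\qquad J_a\in\{K^5,J,2J\},$$

where a pattern prescribes the values of some bits. Let $d_a(v)$ count the mismatches with pattern $a$. Following the standard quadratization of negative monomials [17], introduce a *hidden bit* $h_a$ for each pattern, and set

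$$H(v,h)=\sum_ah_a\big(J_a(d_a(v)-1)+K^3\big).$$

Let $K$ be the number of visible and hidden bits plus one. This number is polynomial in $|u|$ and does not depend on the coefficients. Represent bit $i$ by $(1+\sigma_i\sigma_K)/2$, with the first three clock bits on spins $1,2,3$. Up to a constant, $H$ then has the form required in Section 4.1. Give hidden spins delay 0, visible spins delay $K^9$, and spin $K$ delay $K^{10}$.

The chain is symmetric under exchanging the topics, so we identify $\sigma$ with $-\sigma$. Let $\mu(v,h)$ be the stationary distribution of $G$. We regard the off-diagonal entries of $2^mG$ as rates and put $\lambda=e^{-K^9}$. Write $\mu(v)$ and $\omega(v)$ for sums over $h$, and let $\phi(v)=\mu(v)/\omega(v)$. For neighbors $v,v'$, write the stationary flow from $v$ to $v'$ by single flips as $\phi(v)C(v,v')$.

**Theorem 6:** After rescaling $\omega$ by a constant,

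$$\omega(v)=e^{-E(v)+O(K^4)},\qquad C(v,v')=\lambda e^{-(E(v)+E(v'))/2+O(K^4)}.\tag{11}$$

Along any legal forward path $v_0,v_1,\dots$,

$$\frac{\eta n}{8L}-1\ \le\ A_n:=\sum_{j<n}\log\frac{C(v_j,v_{j+1})}{C(v_{j+1},v_j)}\ \le\ 2n.\tag{12}$$

*Proof:* By Theorem 4, hidden flips have rates $e^{O(K^7)}$ and visible flips have rates $\lambda e^{O(K^7)}$. All other moves together have rate at most $\lambda^2$.

Comparing inflow with outflow shows that neighboring values of $\mu(v)$ differ by a factor $e^{O(K^7)}$. The same holds for $\mu(v,h)$ at neighboring $h$. Hence every $\mu(v,h)$ is at least $e^{-O(K^8)}$. In the balance equation at $(v,h)$, moves other than hidden flips therefore have relative weight at most $e^{-K^9/2}\le\eta/R$. By Theorem 5,

$$\frac\mu\omega(v,h)=e^{O(\eta/R)}\sum_{h'}P_v(h,h')\,\frac\mu\omega(v,h'),$$

where $P_v$ chooses a hidden flip in proportion to its rate.

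Let $h(v)$ indicate the patterns that $v$ matches. A flip towards $h(v)$ lowers $H$ by at least $K^3$, and a flip away raises it by at least $K^3$. So, until it arrives, $P_v$ steps towards $h(v)$ with probability at least $1-e^{-K^3/2}$. Its hitting time $\tau$ therefore satisfies $\mathbb Ee^{s\tau}\le e^{3sK}$ for small $s>0$. Iterating the last display up to time $\tau$ gives

$$\mu(v,h)=e^{O(K\eta/R)}\,\phi(v)\,\omega(v,h).\tag{13}$$

Thus

$$C(v,v')=e^{O(K\eta/R)}\sum_h\omega(v,h)\,2^mG\big((v,h),(v',h)\big).$$

Theorem 5 gives $\eta\lfloor n/(4L)\rfloor-O(nK\eta/R)\le A_n\le2n$, which implies (12).

For (11), each sum over $h$ is within a factor $2^K$ of its largest term. By (6), it suffices to minimize $H(v,h)$ and $\frac12H(v,h)+\frac12H(v',h)$ over $h$. In the latter, pattern $a$ has average mismatch $0$, $\frac12$ or at least $1$, according as both, one or neither of $v,v'$ match it. It therefore contributes $-J_a$, $-J_a/2$ or $0$, up to $K^3$. The former is the case $v'=v$. □

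### 5.3 Hardness of the Total Error

Let $\sigma_*$ encode $(v_*,h(v_*))$. Let $\mathcal S$ be the event that the documents' majority topics are $\sigma_*$ or $-\sigma_*$. This event specifies a clustering of the documents and does not depend on topic labels. We can now prove our main result.

**Theorem 7:** Fix rational $\alpha,\beta>0$, an integer $P\ge5$ and a language $\mathcal L$ in PSPACE. There are a constant $c>0$ and a polynomial-time map taking each sufficiently long input $u$ to a two-topic corpus with $N$ tokens and $|W|\le N^2$, a partition for $P$ processors, and a clustering event $\mathcal S$, such that the following hold for every $\rho\in[e^{-N^c},1]$.

(a) In each iteration at most one sample is drawn from a wrong distribution. The on-line bound of every processor that draws a sample is at most $N^{-3/2}$.

(b) $\pi(\mathcal S)\ge1-e^{-N^c}$.

(c) If $u\notin\mathcal L$, then $\|\hat\pi-\pi\|_{TV}\le1/N$.

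(d) If $u\in\mathcal L$, then $\hat\pi(\mathcal S)\le e^{-N^c}$.

*Proof:* Use the corpus above, and choose $c$ so that $N^c\le|u|$. Only the later of the two probe processors can hold stale totals, and these miss at most one move. Its bound is at most $2/\gamma\le N^{-3/2}$. This proves (a).

*Illegal states.* By (11), the total flow out of legal states, other than along legal edges, is at most $\zeta=\lambda e^{-J/3}$. By stationarity the same holds for the corresponding inflow.

Consider the continuous-time chain on visible states whose rates are averaged over $\mu(h\mid v)$. It has stationary distribution $\mu(v)$. From an illegal state with reset bit 0, that bit is set at rate at least $\lambda$. Once it is set, each other bit flips at rate $\lambda e^{O(K^4)}$, and no move to an illegal state has rate above $\lambda e^{O(K^4)}$. When the other bits satisfy all constraints, the reset bit clears at rate at least $\lambda$.

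So with probability at least $e^{-O(K^5)}$, a legal state is reached within $K$ moves of setting the reset bit. The mean time to reach one is thus at most $e^{O(K^5)}/\lambda$. Multiplying by $\zeta$ shows that the illegal states have mass at most $e^{-J/4}$.

*Legal states.* Let

$$F(v)=\phi(v)C(v,v^+)-\phi(v^+)C(v^+,v)$$

be the net forward flow. Removing a tree edge, or two cycle edges, disconnects the legal graph. So $|F|\le\zeta$ off the cycle, and the values of $F$ on the cycle differ by at most $\zeta$. Iterating the definition of $F$ along a forward path gives

$$\phi(v_0)=\sum_{j<n}e^{-A_j}\frac{F(v_j)}{C(v_j,v_{j+1})}+e^{-A_n}\phi(v_n).\tag{14}$$

By (12), $\sum_je^{-A_j}=O(L/\eta)=e^{O(K)}$. By (11), $C\ge\lambda e^{-O(K^4)}$ on legal edges and $\phi\le e^{O(K^4)}$ on legal states.

If $u\in\mathcal L$, take $v_0=v_*$ and $n=2^B$. Every edge used is off the cycle, and $\eta\ge e^{-|u|}/m^3$, so

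$$\mu(v_*)\le e^{K^5+O(K^4)}\big(e^{-J/3}+e^{-\eta2^B/(8L)}\big)\le e^{-J/4}.\tag{15}$$

If $u\notin\mathcal L$, put $F_*=F(v_*)$ and let $n\to\infty$ in (14). Every legal $v$ satisfies

$$\phi(v)\le e^{O(K^4)}\big(\max(F_*,0)+\zeta\big)/\lambda.$$

The legal states have mass at least $1/2$, which forces $F_*\ge\lambda e^{-2K^5}\gg\zeta$. For $v_0=v_*$, all terms of (14) are then positive, and the term $j=1$ gives $\phi(v_*)\ge e^{-O(K^4)}F_*/\lambda$. Hence $\mu(v)\le e^{-K^5+O(K^4)}\mu(v_*)$ for every other legal $v$.

Each $h\ne h(v_*)$ costs energy at least $K^3$. So by (13), when $u\notin\mathcal L$, all but $e^{-K^3/2}$ of $\mu$ lies on $\pm\sigma_*$. For every $u$, (11) gives the same conclusion for the normalized weights $\pi(\mathbf z^\sigma)$.

*All states.* The stationary distribution of either chain is the normalized mean occupation measure of one excursion. The excursion starts from $\mu$ for the actual chain, and from the normalized $\pi(\mathbf z^\sigma)$ for the reference chain. By Theorem 3, its mean length is between 1 and $2R$, and its mean time with altered majority topics is $e^{-\Omega(R)}$. This proves (b), and with (15) it proves (d).

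For (c), both starting distributions are concentrated on $\sigma_*$ and $-\sigma_*$, with equal weights by symmetry. By (4), an excursion of length $n$ has likelihood ratio $e^{O(\kappa n)}$ between the two chains. So the total error is $\tilde O(\kappa+e^{-K^3/2})\le1/N$. □

**Theorem 8:** Consider AD-LDA ($\rho=1$) with two topics and fixed $\alpha$, $\beta$ and $P\ge5$.

(a) It is PSPACE-complete to distinguish total error at most $1/N$ from total error at least $1-1/N$.

(b) Unless NP = PSPACE, no sound system of certificates checkable in polynomial time can prove that the total error is at most $1/2$ on all inputs where it is at most $1/N$.

(c) Unless $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$, there is no polynomial-time computable nonnegative weight on states whose normalization is within $1/4$ of $\hat\pi$ in total variation on every input.

*Proof:* Theorem 7 gives the hardness in (a). For membership, $\hat\pi$ solves a linear system of dimension $2^N$ with polynomial-time computable entries, and linear systems can be solved in space polylogarithmic in their size [18].

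Certificates as in (b) would place the complement of every PSPACE language in NP.

Given weights as in (c), Stockmeyer's approximate counting [19] estimates the probability they assign to $\mathcal S$ in randomized polynomial time with an NP oracle. By Theorem 7, this estimate decides $\mathcal L$. □

The posterior itself has the polynomial-time weights (1). Unless the polynomial hierarchy collapses, one stale count therefore produces a distribution strictly harder to compute with than the one it approximates.

## 6 When Errors Cannot Accumulate

Our construction passes through exponentially many modes. When there are few modes, each quickly explored, errors cannot compound in this way, however slow the transitions between modes are.

The argument combines Nummelin's splitting [20] with O'Cinneide's theorem [7]. The latter states that if two irreducible $k$-state chains have off-diagonal entries within a factor $e^{\delta}$ of each other, then their stationary probabilities are within a factor $e^{k\delta}$.

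**Theorem 9:** Let $S,\hat S$ be stochastic matrices with stationary distributions $\pi,\hat\pi$. Suppose that, entrywise, $S\ge e^{-\Lambda}$ with $\Lambda\ge1$, and $e^{-\epsilon}\le\hat S/S\le e^\epsilon$. Suppose also that every row of $S^\tau$ dominates one half of some mixture of $k$ fixed distributions $\nu_1,\dots,\nu_k$. If $\tau\Lambda\epsilon$ is below a small absolute constant, then

$$d(\pi,\hat\pi)=O(k\tau\Lambda\epsilon).$$

*Proof:* Let $w_j(\mathbf z)$ be the mixture weights, discarding any that vanish identically. Subtract $\frac14\sum_jw_j(\mathbf z)\nu_j$ from row $\mathbf z$ of $S^\tau$ and of $\hat S^\tau$, obtaining $V$ and $\hat V$. Both have row sums $3/4$. Since $V\ge S^\tau/2$, their entries agree within a factor $e^{O(\tau\epsilon)}$.

The entries of $X=\sum_{t\ge0}V^t$ are at least $e^{-\Lambda}/2$. Splitting this series at a large multiple of $\Lambda$ shows that $X$ and its counterpart $\hat X$ agree within a factor $e^{O(\tau\Lambda\epsilon)}$.

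Now $\pi=\frac14\sum_j(\pi w_j)\,\nu_jX$, and the vector $(\pi w_j)_j$ is stationary for the $k$-state chain with entries $\frac14\nu_jXw_{j'}$. The same holds for $\hat\pi$ and $\hat X$. O'Cinneide's theorem completes the proof. □

For AD-LDA with fixed priors and a fixed number of topics, $\Lambda=O(N\log(N+|W|))$. One may take $\epsilon$ to be the largest possible sum of the per-sample bounds of [3] over an iteration.

## 7 Conclusion

We have shown that the per-sample bound of Ihler and Newman does not extend to a general guarantee on the stationary distribution. A single stale count, even one that occurs exponentially rarely, can move nearly all of the probability away from the posterior. Deciding whether it does so is PSPACE-complete.

These are worst-case results about stationarity. Our corpora mix exponentially slowly, their vocabularies consist mostly of unused words, and their partitions leave most processors idle. The results therefore do not conflict with the good behavior reported for short runs on natural text. They show that an informative guarantee on the total error needs assumptions on the input, such as those of Theorem 9. We do not know whether the same hardness holds for balanced or random partitions.
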